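\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Lo}{\mathcal{L}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Loja}{\L{}ojasiewicz}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}

\title{Convergence to zero test loss at finite width using dilations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Robin, Scaman and Lelarge showed that gradient flow brings the test loss of a two-layer network below $\varepsilon + O(t^{-1/3})$, for a width depending on $\varepsilon$. We remove the term $\varepsilon$ when the target is itself a finite network. For absolute-value networks, and for ReLU networks with a trained linear shortcut, we prove that at every large enough width, with high probability over the usual Gaussian initialization, the parameters converge to an exact representation of the target. The loss decays as $O(t^{-5/3})$ and $O(t^{-7/5})$ respectively. The target may have any number of neurons, with any directions and signs, the inputs need only have a smooth positive angular density, and no regularization is used. The proof rests on a dilation identity, which gives the Kurdyka-\Loja{} inequality $\lVert\theta\rVert\,\lVert\nabla\Lo(\theta)\rVert \geq \Lo(\theta)$ below a loss threshold independent of the width.
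\end{abstract}

\section{Introduction}

A wide enough two-layer network can be trained to any prescribed test loss. Guarantees of this kind ask for a wider network each time the prescribed loss is lowered, so they do not say whether the loss of one given network tends to zero. For that to happen, the target must be representable at that width, at least as a limit. We show for two architectures that representability by some finite network is also sufficient, once the width exceeds a fixed threshold.

\paragraph{Overview.}
Consider a network $F(\theta) : x \mapsto \sum_{j\in[m]} a_j\,\sigma(w_j\cdot x)$, an input distribution $\D$, a target $f^*$, and the gradient flow $\partial_t\theta = -\nabla\Lo(\theta)$ of the test loss $\Lo(\theta) = \lVert F(\theta)-f^*\rVert_\D^2$. By bounding a Rayleigh quotient of the neural tangent kernel of \citet{jacot}, \citet[Proposition~4.6]{robin} find for each $\varepsilon>0$ a width $m$ at which, with high probability,
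\begin{equation}\label{eq:source}
\lVert\nabla\Lo(\theta)\rVert \geq \frac{(\Lo(\theta)-\varepsilon)_+}{\lVert\theta-\theta_0\rVert+c}
\end{equation}
on a large ball around the initialization $\theta_0$. They deduce $\Lo(\theta_t)\leq 2\varepsilon+O(t^{-1/3})$. Our aim is an inequality of this shape with $\varepsilon=0$, when $f^*$ is a finite network. As is customary, we call the neurons of $f^*$ teachers and those of $F(\theta)$ students.

\paragraph{Context.}
Teacher-student losses have spurious local minima \citep{safran18}, and with spare neurons they violate the Polyak-\Loja{} inequality even near global minima \citep{safran21}. For Gaussian inputs, convergence to zero at speed $t^{-3}$ is known for a single ReLU teacher \citep{xu}, and for a constant number of teachers under a weak recovery condition on the initialization \citep{zhu}.

The closest result is that of \citet{zgj}. They treat absolute-value networks with Gaussian inputs, positive teacher weights, and student weights tied by $a_j=|w_j|$. Below a threshold independent of the width they prove $\lVert\nabla\Lo\rVert\geq c\,\Lo$, hence a speed $O(1/t)$, and they reach this threshold by an initialization fitted by least squares. They point out that non-negativity is important to their result. Other analyses rely on a sparsity-inducing penalty \citep{chizat22,akiyama}, or allow signed weights by using weight decay on a decreasing schedule \citep{zhouge}. More recently, \citet{zimmermann} proved that with a linear skip connection, positive teachers lying in a plane admit no spurious local minimum with non-negative student weights, provided the student is at least as wide as the teacher. They also showed that without the skip such minima can persist at every width. At infinite width, \citet{chizat26} obtain local rates by viewing the loss as a negative Sobolev norm, a viewpoint that we use as well.

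\paragraph{Challenges.}
Under the usual initialization, about half of the output weights are negative, and $\sum_j|a_j||w_j|$ is of order $\sqrt m$. Small loss then results from large cancellations, and it does not force the students to gather around the teachers. Bounding errors neuron by neuron gives a threshold that shrinks with $m$, which cannot be chained with \eqref{eq:source}, where $m$ grows as $\varepsilon$ shrinks. Signs also change the landscape: for a polynomial target, \citet{huang} use copies of a neuron with opposite signs to build attracting spurious minima at every width. We therefore need estimates that depend on the residual $F(\theta)-f^*$ only through its norm.

\paragraph{Contributions.}
Sec.~\ref{sec:def} fixes the setting. In Sec.~\ref{sec:kl} we state a dilation inequality valid for arbitrary signed weights, and derive two Kurdyka-\Loja{} inequalities from it. The first is uniform in the width. The second has an exponent below one, which forces the parameters to converge. In Sec.~\ref{sec:general} we sharpen the convergence bound of \citet{robin}, in its full generality, to $\varepsilon+2/t$. Sec.~\ref{sec:main} contains the main result, Theorem~\ref{thm:main}, which gives exact recovery from the Gaussian initialization. Compared with \citet{zgj}, it needs no sign condition, no weight tying, no fitted initialization and no Gaussian inputs, and its asymptotic speed is faster than $1/t$. On the other hand, their threshold is dimension-free and they handle discrete time, which we do not. Sec.~\ref{sec:sharp} shows that two of our exponents are optimal.

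\section{Definitions for two-layer networks and gradient flows}\label{sec:def}

Inputs lie in $\R^d$ with $d\geq2$, and $\Sp$ is the unit sphere. We write $|\cdot|$ for the Euclidean norm of a single vector, $\lVert\cdot\rVert$ for that of a family of parameters, and $\lVert f\rVert_\D^2=\E_{x\sim\D}[f(x)^2]$. The angle between the lines spanned by $w,w'\neq0$ is $\dist(w,w')\in[0,\pi/2]$.

\begin{definition}[Network maps, initialization]
Given a Lipschitz feature map $\phi:\R^{d'}\to L^2(\D)$, the network of width $m$ with parameters $\theta=(a,\xi)\in\R^m\times(\R^{d'})^m$ is $F(\theta)=\sum_j a_j\phi(\xi_j)$. Its loss is $\Lo(\theta)=\lVert F(\theta)-f^*\rVert_\D^2$. Under the initialization $\mathcal I_m$, all coordinates are independent centered Gaussians, of variance $1/m$ for $a$ and variance $1$ for $\xi$.
\end{definition}

Our two main examples, with $\xi_j=w_j$ and $\xi_j=(w_j,v_j)$ respectively, are
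\[
F_A(\theta):x\mapsto\sum_{j\in[m]}a_j\,|w_j\cdot x|,
\qquad
F_R(\theta):x\mapsto\sum_{j\in[m]}a_j\big((w_j\cdot x)_+ + v_j\cdot x\big).
\]
The first is the network of \citet{robin} with $\sigma=|\cdot|$. The second is a ReLU layer with a projection shortcut \citep{he}, followed by a linear read-out. All parameters are trained.

\begin{definition}[Regular distribution]
The distribution $\D$ is regular if there is a strictly positive $p\in C^\infty(\Sp)$ such that $\E_{x\sim\D}\big[|x|^2h(x/|x|)\big]=\int_\Sp h\,p$ for all bounded measurable $h$.
\end{definition}

If $\D$ has a density $P$, then $p(\omega)=\int_0^\infty P(t\omega)\,t^{d+1}\dd t$. Non-degenerate Gaussians of any mean and covariance are regular, and so are their finite mixtures. Compactly supported examples include the uniform distributions on the unit sphere and on the unit ball.

\begin{definition}[Teacher]
A teacher is a function $f^*:x\mapsto\sum_{i\in[k]}a_i^*\,|u_i\cdot x|+b^*\cdot x$, where $k\geq1$, the $a_i^*$ are non-zero reals, the $u_i\in\Sp$ are pairwise non-parallel, and $b^*=0$ in the case of $F_A$. We set $a_{\min}=\min_i|a_i^*|$, and let $\Delta$ be the minimum of $1$ and the angles $\dist(u_i,u_{i'})$ for $i\neq i'$.
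\end{definition}

Since $(t)_+=(|t|+t)/2$, every non-linear function represented by $F_A$ or $F_R$ at some width is a teacher for that architecture. For $F_R$, this includes all non-linear two-layer ReLU networks without biases.

\begin{definition}[Gradient flow]
A gradient flow is a locally absolutely continuous curve $(\theta_t)_{t\geq0}$ such that $\partial_t\theta=-\nabla\Lo(\theta)$ for almost every $t$. For $F_A$ and $F_R$ with $\D$ regular, we use the convention $\nabla_{w_j}\Lo=0$ when $w_j=0$. All other partial derivatives exist.
\end{definition}

In these two cases, flows exist from every starting point. There, and also whenever $\Lo$ is differentiable, every flow satisfies (see Appendix~\ref{app:flow})
\begin{equation}\label{eq:energy}
\partial_t\Lo(\theta_t)=-\lVert\nabla\Lo(\theta_t)\rVert^2\quad\text{for a.e. }t,
\qquad
\lVert\theta_t-\theta_0\rVert\leq\sqrt{t\,\Lo(\theta_0)}.
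\end{equation}

\section{Dilations to obtain Kurdyka-\Loja{} inequalities}\label{sec:kl}

\subsection{Context: separable inequalities for convergence}

Our inequalities weaken as the parameters grow, but only linearly, so they can be integrated without knowing in advance that the flow is bounded. Part (a) below is the computation of \citet{scaman} and \citet{robin} with $\varepsilon=0$. Part (b) is the finite length argument of \citet{loja} and \citet{kurdyka}. Both are recalled in Appendix~\ref{app:integration}.

\begin{proposition}[Integration of separable inequalities]\label{prop:integration}
Let $\theta$ be a gradient flow satisfying \eqref{eq:energy}.
\begin{enumerate}
\item[(a)] If $\lVert\theta_t\rVert\,\lVert\nabla\Lo(\theta_t)\rVert\geq\Lo(\theta_t)$ for all $t$, then $\Lo(\theta_t)^3\leq\lVert\theta_0\rVert^2\Lo(\theta_0)^2/(3t)$ for all $t>0$.
\item[(b)] If $(1+\lVert\theta_t\rVert)\,\lVert\nabla\Lo(\theta_t)\rVert\geq c\,\Lo(\theta_t)^\vartheta$ for all $t$, where $c>0$ and $\frac12<\vartheta<1$, then the flow has finite length and $\Lo(\theta_t)=O(t^{-1/(2\vartheta-1)})$.
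\end{enumerate}
\end{proposition}

\subsection{Contribution: Kurdyka-\Loja{} inequalities with no additive error}

In this subsection $\D$ is regular. Fix a smooth radial function $\chi$ with values in $[0,1]$, equal to $1$ for $|y|\leq1$ and to $0$ for $|y|\geq3/2$.

\begin{definition}[Residual, potential, cutoffs]\label{def:residual}
A residual is a finite sum $r(x)=\sum_j\gamma_j|w_j\cdot x|+b\cdot x$, with $\gamma_j\in\R$ and $w_j\neq0$. Its potential $g$ and its first moment $z$ are
\[
g(w)=\E_{x\sim\D}\big[r(x)\,|w\cdot x|\big],\qquad z=\E_{x\sim\D}\big[r(x)\,x\big].
\]
For $u\in\Sp$ and $w\cdot u\neq0$, let $y_u(w)=w/(w\cdot u)-u\in u^\perp$, so that $|y_u(w)|=\tan\dist(u,w)$. The cutoff of radius $R$ around $u$ is $\chi_{u,R}(w)=\chi(y_u(w)/R)$, extended by zero where $w\cdot u=0$.
\end{definition}

\begin{proposition}[Dilation inequality]\label{prop:dilation}
There is $c_1\in\,]0,1/6]$, depending only on $\D$, with the following property. Let $r$ be a residual, and $U\subseteq\Sp$ a non-empty finite set whose points are at mutual angles at least $\Delta_U\in\,]0,1]$. Then there is a radius $R\in[c_1\Delta_U/|U|,\ \Delta_U/6]$ such that
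\[
\sum_j\gamma_j\,\nu_j\cdot\nabla g(w_j)+\sum_{u\in U}M_u\,g(u)+b\cdot z\ \geq\ \frac78\,\lVert r\rVert_\D^2,
\]
where $\nu_j=w_j-\sum_{u\in U}\chi_{u,R}(w_j)\,(w_j\cdot u)\,u$ and $M_u=\sum_j\gamma_j\,\chi_{u,R}(w_j)\,|w_j\cdot u|$.
\end{proposition}

The proof is in Appendix~\ref{app:dilation}. The vector $\nu$ plays the role of the test direction in the variational bound of \citet[Proposition~3.4]{robin}. Moving along $-\nu$ shrinks the neurons far from $U$ and pulls the others towards $U$, as does the descent direction of \citet{zgj}. What differs is the way its effect is estimated. Once its first-order expansion at $u$ is subtracted, a cluster of neurons near $u$ computes a function supported on a thin wedge around $u^\perp$. Dilating the cluster by $\lambda$ multiplies both the height and the width of this function by $\lambda$, hence its squared norm by about $\lambda^3$, whatever the signs of the weights. This is an identity in the spirit of \citet{pohozaev}. The error made at the edge of the cluster is controlled by choosing $R$ through an averaging over annuli, a device usually attributed to De Giorgi.

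\begin{proposition}[Inequality uniform in the width]\label{prop:uniform}
There is $c_0>0$, depending only on $\D$, with the following property. Let $F\in\{F_A,F_R\}$, let $f^*$ be a teacher, and set
\[
L_*=c_0\,a_{\min}^2\,\Delta^3\,k^{-5}.
\]
Then at every width, $\Lo(\theta)\leq L_*$ implies $\lVert\theta\rVert\,\lVert\nabla\Lo(\theta)\rVert\geq\Lo(\theta)$.
\end{proposition}

The Rayleigh quotient of the tangent kernel at the residual equals $\lVert\nabla\Lo\rVert^2/(4\Lo)$, so it is at least $\Lo/(4\lVert\theta\rVert^2)$ on this sublevel set. In particular, no critical point has a loss in $]0,L_*]$. The proof applies Proposition~\ref{prop:dilation} with $U$ the set of teacher directions. Adding to $U$ one direction for each cluster of students makes $\nu$ shorter, and improves the exponent.

\begin{proposition}[Exponents at fixed width]\label{prop:fixed}
In the setting of Proposition~\ref{prop:uniform}, for each width $m$ there is $c>0$ such that
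\[
\Lo(\theta)\leq L_*\quad\Rightarrow\quad(1+\lVert\theta\rVert)\,\lVert\nabla\Lo(\theta)\rVert\geq c\,\Lo(\theta)^{6/7}.
\]
Moreover, for each $m$ and each $B\geq1$ there is $c'>0$ such that $\lVert\nabla\Lo(\theta)\rVert\geq c'\Lo(\theta)^{4/5}$ whenever $\Lo(\theta)\leq L_*$, $\lVert\theta\rVert\leq B$ and $\min_j(a_j^2+|w_j|^2)\geq1/B$.
\end{proposition}

These two propositions are proved in Appendices~\ref{app:uniform} and~\ref{app:fixed}.

\section{Case studies}

\subsection{General activations and targets, reaching a prescribed loss}\label{sec:general}

We first show that the flow enters any given sublevel set. This step needs neither homogeneity nor a teacher.

\begin{proposition}[Prescribed loss at all large widths]\label{prop:first}
Let $\phi$ be $B$-Lipschitz with $B>0$, and assume that gradient flows satisfy \eqref{eq:energy}. Let $\varepsilon>0$ and $\delta\in\,]0,1[$. Suppose that $\lVert f^*-\sum_{i\in[N]}\hat a_i\phi(\hat\xi_i)\rVert_\D\leq\sqrt\varepsilon/4$, and let $A>0$ satisfy $A\geq\sum_i|\hat a_i|$. For $\xi$ a standard Gaussian vector, define
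\[
\eta=\frac{\sqrt\varepsilon}{8AB},\qquad
P_\eta=\min_i\mathbb P\big(|\xi-\hat\xi_i|\leq\eta\big),\qquad
L_0=\frac3\delta\Big(\lVert f^*\rVert_\D^2+\E\lVert\phi(\xi)\rVert_\D^2\Big).
\]
If $m\geq P_\eta^{-1}\max\big(9N/\delta,\ 8A^2,\ 512A^2B^2L_0/\varepsilon^2\big)$, then with probability at least $1-\delta$ over $\theta_0\sim\mathcal I_m$, every gradient flow from $\theta_0$ satisfies $\Lo(\theta_t)\leq\varepsilon+2/t$ for all $t>0$, and $\Lo(\theta_{4/\varepsilon})\leq\varepsilon$.
\end{proposition}

The proof, in Appendix~\ref{app:first}, compares the output layer to a fixed vector of small norm. This is a standard technique for wide networks \citep[see e.g.][]{ji}. In the setting of \citet{robin}, with a Lipschitz non-polynomial activation and compactly supported inputs having a constant coordinate, the approximation hypothesis holds for all $f^*\in L^2(\D)$ and all $\varepsilon$ \citep{leshno}. The speed $t^{-1/3}$ thus becomes $2/t$ there.

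\subsection{Exact recovery of a teacher}\label{sec:main}

Because $L_*$ does not depend on the width, it can be used as the prescribed loss.

\begin{theorem}[Zero test loss at finite width]\label{thm:main}
Let $\D$ be regular, $F\in\{F_A,F_R\}$, and $f^*$ a teacher.
\begin{enumerate}
\item[(a)] At any width, let $\theta$ be a gradient flow such that $\Lo(\theta_T)\leq L_*$ for some $T\geq0$. Then the flow has finite length, and its limit satisfies $F(\theta_\infty)=f^*$ on $\R^d$. Moreover,
\[
\forall t>T,\quad\Lo(\theta_t)\leq\left(\frac{\lVert\theta_T\rVert^2L_*^2}{3\,(t-T)}\right)^{1/3},
\qquad\text{and}\qquad
\Lo(\theta_t)=O(t^{-7/5}).
\]
If $F=F_A$ and $a_j^2\neq|w_j|^2$ for all $j$ at time zero, then $\Lo(\theta_t)=O(t^{-5/3})$.
\item[(b)] For each $\delta\in\,]0,1[$ there is $m_0$ such that for all $m\geq m_0$, with probability at least $1-\delta$ over $\theta_0\sim\mathcal I_m$, every gradient flow from $\theta_0$ satisfies the conclusions of (a) with $T=4/L_*$, including the speed $O(t^{-5/3})$ for $F_A$. For fixed $\D$, the width $m_0$ is bounded by a polynomial in $k$, $1/\Delta$, $1/a_{\min}$, $\sum_i|a_i^*|+|b^*|$ and $1/\delta$.
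\end{enumerate}
\end{theorem}

\begin{proof}
(a) The loss stays below $L_*$ after time $T$. The explicit bound follows from Propositions~\ref{prop:uniform} and~\ref{prop:integration}(a). Finite length and the speed $t^{-7/5}$ follow from Propositions~\ref{prop:fixed} and~\ref{prop:integration}(b). The function $F(\theta_\infty)-f^*$ is continuous, positively homogeneous and of norm zero, so it vanishes everywhere because $p>0$.

For $F_A$, homogeneity gives $a_j\,\partial_{a_j}\Lo=w_j\cdot\nabla_{w_j}\Lo$, so $a_j^2-|w_j|^2$ is constant along the flow \citep{du}. If none of these constants is zero, then $\min_j(a_j^2+|w_j|^2)$ is bounded away from zero. The flow is bounded, so the exponent $4/5$ applies and gives the speed $t^{-5/3}$.

(b) Apply Proposition~\ref{prop:first} with $\varepsilon=L_*$ to an exact representation of $f^*$. For $F_A$ this is $\sum_ia_i^*\phi(u_i)$. For $F_R$ it is $\sum_i2a_i^*\phi(u_i,-u_i/2)$, plus $|b^*|\,\phi(0,b^*/|b^*|)$ if $b^*\neq0$. In both cases $|\hat\xi_i|\leq2$, so $P_\eta\geq c\min(1,\eta)^{d'}$ with $c>0$ depending only on $d$, and the required width is polynomial as stated. Finally, $a_j^2\neq|w_j|^2$ holds almost surely under $\mathcal I_m$.
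\end{proof}

The constants in the two asymptotic speeds depend on the width and on the initialization. The first bound in (a) is slower, but explicit, since $\lVert\theta_T\rVert$ is controlled by \eqref{eq:energy}. The degree of the polynomial in (b) grows linearly with $d$.

\subsection{Nearly parallel neurons, optimality of the exponents}\label{sec:sharp}

The factor $a_{\min}^2\Delta^3$ in the threshold and the exponent $4/5$ cannot be improved.

\begin{proposition}[Optimality]\label{prop:sharp}
Let $\D$ be regular and $F=F_A$.
\begin{enumerate}
\item[(a)] If $k=2$, $a_1^*=a_2^*$ and $\Delta<1$, then at every width there is a critical point with $0<\Lo\leq C\,a_{\min}^2\Delta^3$, where $C$ depends only on $\D$.
\item[(b)] For every teacher and every $m\geq k+3$, there is a global minimum with all $|w_j|=1$ on no neighborhood of which an inequality $\lVert\nabla\Lo\rVert\geq c\,\Lo^\vartheta$ holds with $c>0$ and $0<\vartheta<4/5$.
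\end{enumerate}
\end{proposition}

Both examples, given in Appendix~\ref{app:sharp}, are built from a second difference of three nearly parallel neurons. Part (b) concerns the inequality only, and typical trajectories may converge faster than $t^{-5/3}$.

\section{Conclusion}

For absolute-value networks and for ReLU networks with a shortcut, unregularized gradient flow from the Gaussian initialization recovers any finite teacher exactly, at a finite width. The proof has two steps: a large width brings the loss below a threshold set by the teacher and the input distribution, and below that threshold a dilation gives a descent direction for any signs of the weights. The removal of $\varepsilon$ does not cover the whole setting of \citet{robin}. Biases are excluded, since inputs with a constant coordinate are not regular. Other activations are excluded too, including the ReLU without a shortcut, for which we cannot bound the first moment $z$ by the gradient. In those cases we obtain only Proposition~\ref{prop:first}.

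\newpage
\appendix
\section{Appendix}

\subsection{Notation summary}

\begin{center}
\begin{tabular}{@{}ll@{}}
\toprule
$n=d-1$, $s=(n+3)/2$ & Dimension of $\Sp$, and order of the Sobolev spaces $H^s$ used below\\
$r$, $g$, $z$ & Residual, potential and first moment (Definition~\ref{def:residual})\\
$L=\lVert r\rVert_\D^2$, $G=\lVert\nabla\Lo(\theta)\rVert$ & Loss and gradient norm\\
$\Pi h=h-h(0)-y\cdot\nabla h(0)$ & First-order Taylor remainder of a function $h(y)$\\
$Zh=y\cdot\nabla h-h$ & Generator of dilations, minus the identity\\
$R_i=2^{-i}$, $\chi_i=\chi(\cdot/R_i)$ & Dyadic radii and cutoffs, for $i\geq0$\\
$\psi_i=\chi_i-\chi_{i+1}$ & Dyadic partition, supported in $R_i/2\leq|y|\leq3R_i/2$\\
$\mathcal A=\{1/8<|y|<2\}$ & Reference annulus in $\R^n$\\
\bottomrule
\end{tabular}
\end{center}

Unless stated otherwise, $X\lesssim Y$ and $X=O(Y)$ hide constants that depend only on $\D$, on the fixed cutoffs, and on the order of the derivatives involved. They depend neither on the number of terms of $r$ nor on its weights. Each hyperplane $u^\perp$ is identified isometrically with $\R^n$, and all estimates are uniform in $u\in\Sp$.

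\subsection{Details omitted from the main text}

\subsubsection{Existence of flows and energy identity}\label{app:flow}

The loss is locally Lipschitz, so $t\mapsto\Lo(\theta_t)$ is locally absolutely continuous. If $\Lo$ is differentiable, the first part of \eqref{eq:energy} is the chain rule. For $F_A$ and $F_R$ with $\D$ regular, the Lipschitz map $w\mapsto|w\cdot x|\in L^2(\D)$ is $C^1$ on $w\neq0$. At almost every time at which $w_j=0$ we also have $\partial_tw_j=0$, so $w_j$ contributes nothing to the derivative of $F(\theta_t)$, and the chain rule holds with our convention. The second part of \eqref{eq:energy} follows from the first by Cauchy-Schwarz.

The differential inclusion $\partial_t\theta\in-\partial\Lo(\theta)$, with the Clarke subdifferential, has local solutions \citep[\S7]{filippov}. The partial derivatives in $a$, in $v$ and in the non-zero $w_j$ are continuous, so by the previous remark these solutions are gradient flows in our sense. They extend to all times by \eqref{eq:energy}.

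\subsubsection{Integration of separable inequalities (Proposition~\ref{prop:integration})}\label{app:integration}

\begin{proof}
Write $L_t$ and $G_t$ for the loss and gradient norm at time $t$. The flow is constant once $L_t=0$, so we work on the interval where $L_t>0$, on which $G_t>0$. Let $\Lambda_t=\lVert\theta_0\rVert+\int_0^tG\geq\lVert\theta_t\rVert$. By \eqref{eq:energy}, $\Lambda'=-L'/G$.

In case (a), $\Lambda'\leq-\Lambda L'/L$, so $\Lambda L$ is non-increasing and $G\geq L^2/(\Lambda_0L_0)$. Then $(L^{-3})'=3G^2L^{-4}\geq3/(\Lambda_0L_0)^2$, which integrates to the claim.

In case (b), $(\log(1+\Lambda))'\leq-c^{-1}L^{-\vartheta}L'$, whose integral is bounded because $\vartheta<1$. Thus $\Lambda$ is bounded, and $L'\leq-c'L^{2\vartheta}$ for some $c'>0$, which gives the speed.
\end{proof}

\subsection{Computations for the dilation inequality}\label{app:dilation}

Throughout this subsection, $\D$ is regular and $r$ is a fixed residual.

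\subsubsection{The loss controls a negative Sobolev norm}

\begin{lemma}\label{lem:sobolev}
We have $|b|\lesssim\sqrt L$. If $h$ is even, positively $1$-homogeneous and smooth on $\R^d\setminus\{0\}$, then
\[
\Big|\sum_j\gamma_jh(w_j)\Big|\lesssim\sqrt L\,\lVert h\rVert_{H^s(\Sp)}.
\]
The potential $g$ is even, positively $1$-homogeneous and $C^1$ away from zero, and $|\nabla g(w)-\nabla g(w')|\lesssim\sqrt L\,|w-w'|^{1/2}$ whenever $|w|,|w'|\geq1$.
\end{lemma}

\begin{proof}
Since $p$ is bounded below, $\lVert r\rVert_{L^2(\Sp)}\lesssim\sqrt L$. The odd part $b\cdot x$ and the even part $r_e=\sum_j\gamma_j|w_j\cdot x|$ are orthogonal in $L^2(\Sp)$, so both obey this bound.

The cosine transform $\mathcal Cf(w)=\int_\Sp|w\cdot x|f(x)\dd x$ multiplies spherical harmonics of even degree $l$ by a non-zero number, whose absolute value is comparable to $(1+l)^{-(d+2)/2}$ (\citealp[Section~3.4]{groemer}; \citealp[Appendix~D]{bach}). As $s=(d+2)/2$, we can write $h=\mathcal Cf$ with $\lVert f\rVert_{L^2}\lesssim\lVert h\rVert_{H^s}$. Then $\sum_j\gamma_jh(w_j)=\int_\Sp r_ef$, which gives the second claim.

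Finally, $\nabla g(w)=\int_\Sp r(x)\sgn(w\cdot x)\,x\,p(x)\dd x$. The signs for $w$ and $w'$ differ on a set of measure $O(|w-w'|)$, and Cauchy-Schwarz concludes.
\end{proof}

In particular, if $L=0$, then the weights $\gamma_j|w_j|$ sum to zero along each line through the origin.

For $u\in\Sp$, define a finite signed measure on $u^\perp$ by
\[
\rho_u=\sum_{j\,:\,w_j\cdot u\neq0}\gamma_j\,|w_j\cdot u|\;\delta_{y_u(w_j)}.
\]
A function $h\in C_c^\infty(u^\perp)$ has a smooth, even, $1$-homogeneous lift $h^u(w)=|w\cdot u|\,h(y_u(w))$, and $\int h\dd\rho_u=\sum_j\gamma_jh^u(w_j)$. Since $s-n/2=3/2$, Lemma~\ref{lem:sobolev} gives, for $h$ supported in $|y|\leq3$ and $0<R\leq1$,
\begin{equation}\label{eq:scaling}
\Big|\int h(y/R)\dd\rho_u(y)\Big|\lesssim\sqrt L\,R^{-3/2}\,\lVert h\rVert_{H^s(\R^n)}.
\end{equation}
We measure the part of the residual located at angle about $R_i$ from $u$ by
\[
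e_i(u)=R_i^{3/2}\sup\Big\{\int h(y/R_i)\dd\rho_u(y)\ :\ h\in C_c^\infty(\mathcal A),\ \lVert h\rVert_{H^s(\R^n)}\leq1\Big\}.
\]
By \eqref{eq:scaling}, $e_i(u)\lesssim\sqrt L$. Only finitely many $e_i(u)$ are non-zero, since $\rho_u$ has finite support. Applying the definition in each variable gives, for $H\in C_c^\infty(\mathcal A\times\mathcal A)$,
\begin{equation}\label{eq:bilinear}
\Big|\iint H\Big(\frac y{R_i},\frac{y'}{R_{i'}}\Big)\dd\rho_u(y)\dd\rho_u(y')\Big|\lesssim\lVert H\rVert_{C^{2\lceil s\rceil}}\,(R_iR_{i'})^{-3/2}\,e_i(u)\,e_{i'}(u).
\end{equation}

\begin{lemma}[Summation over annuli]\label{lem:annuli}
Let $i_0\geq0$, and let $U\subseteq\Sp$ be a finite set whose points are at mutual angles at least $6R_{i_0}$. Then $\sum_{u\in U}\sum_{i\geq i_0}e_i(u)^2\lesssim L$.
\end{lemma}

\begin{proof}
Fix a smooth $\hat\psi$ equal to $1$ on $\mathcal A$ and supported in $1/16<|y|<3$. To a family $h=(h_{u,i})$ of functions on $\R^n$, associate $Th=\sum_{u,i}\big[(\hat\psi h_{u,i})(\cdot/R_i)\big]^u$. Terms with different $u$ have disjoint supports, and for fixed $u$ the supports have bounded overlap. Hence, for the two integers $N=0$ and $N=2s$,
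\[
\lVert Th\rVert_{H^N(\Sp)}^2\lesssim\sum_{u,i}R_i^{\,n-2N}\,\lVert h_{u,i}\rVert_{H^N(\R^n)}^2.
\]
In Fourier variables the right-hand sides are weighted $L^2$ norms, so complex interpolation gives the same bound for $N=s$, where the weight is $R_i^{-3}$.

Take $h_{u,i}$ equal to $e_i(u)R_i^{3/2}$ times a function achieving at least half of the supremum that defines $e_i(u)$. With $\Sigma=\sum_{u,i}e_i(u)^2$, Lemma~\ref{lem:sobolev} yields $\Sigma/2\leq\sum_j\gamma_j\,Th(w_j)\lesssim\sqrt{L\,\Sigma}$.
\end{proof}

\subsubsection{The kernel near the diagonal}

Let $K(w,w')=\E_{x\sim\D}\big[|w\cdot x|\,|w'\cdot x|\big]$ and fix $u\in\Sp$. Parameterize the sphere by $x=(\omega-tu)/\sqrt{1+t^2}$, with $t\in\R$ and $\omega$ in the unit sphere of $u^\perp$ (two points with the counting measure if $n=1$). Setting $q(t,\omega)=p(x)\,(1+t^2)^{-(n+3)/2}$, we get for $y,y'\in u^\perp$
\begin{equation}\label{eq:chart}
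K(u+y,u+y')=\iint|\omega\cdot y-t|\,|\omega\cdot y'-t|\;q(t,\omega)\dd t\dd\omega.
\end{equation}
The same integral without absolute values is affine in $y$ and affine in $y'$. Let $\kappa(y,y')$ be \eqref{eq:chart} minus that integral. Only the values of $t$ between $\omega\cdot y$ and $\omega\cdot y'$ contribute to the difference, so
\begin{equation}\label{eq:kappa}
\begin{gathered}
\kappa(y,y')=\int|\omega\cdot(y-y')|^3\,\beta(y,y',\omega)\dd\omega,\\
\beta(y,y',\omega)=2\int_0^1\tau(1-\tau)\,q\big(\omega\cdot(\tau y+(1-\tau)y'),\,\omega\big)\dd\tau.
\end{gathered}
\end{equation}
The function $\beta$ is smooth and real-valued.

\begin{lemma}\label{lem:kernel}
\begin{enumerate}
\item[(a)] $K$ is smooth at all linearly independent pairs, and $w\mapsto\E[\,|w\cdot x|\,x\,]$ is smooth on $w\neq0$.
\item[(b)] $\kappa$ is $C^2$, and its derivatives of order at most two vanish on the diagonal. For $y\neq y'$ of norm at most $3$, and every multi-index $\alpha$ in $(y,y')$, we have $|\partial^\alpha\kappa(y,y')|\lesssim|y-y'|^{3-|\alpha|}$.
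\item[(c)] For $0<R\leq1$ and every finitely supported signed measure $\varrho$ on $\R^n$,
\[
\Big|\iint\psi_1(y)\,\psi_0(y')\,(Z_y\kappa)(Ry,Ry')\dd\varrho(y)\dd\varrho(y')\Big|\lesssim R^3\,\lVert\varrho\rVert_{H^{-s}(\R^n)}^2.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Multiplying $p(x/|x|)$ by a normalized radial bump, write $K(w,w')=\int_{\R^d}|w\cdot x|\,|w'\cdot x|\,\tilde p(x)\dd x$ with $\tilde p\in C_c^\infty(\R^d\setminus\{0\})$. Near an independent pair, a linear change of variables depending smoothly on $(w,w')$ turns $w\cdot x$ and $w'\cdot x$ into two coordinates. The parameters then appear only in smooth factors. The second function is treated in the same way.

(b) The same argument shows that $(y,y',\zeta)\mapsto\int|\omega\cdot\zeta|^3\beta(y,y',\omega)\dd\omega$ is smooth on $\zeta\neq0$. This function is $C^2$ everywhere and homogeneous of degree $3$ in $\zeta$. Substitute $\zeta=y-y'$.

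(c) The Fourier transform of $|t|^3$ equals $12\lambda^{-4}$ away from $\lambda=0$. Therefore $|t|^3$ differs by a smooth function from $\frac6\pi\int e^{it\lambda}(1-\chi(\lambda))\lambda^{-4}\dd\lambda$. Insert this in \eqref{eq:kappa} and set $\zeta=\lambda\omega$. Up to a kernel that is smooth uniformly in $R$, the function $R^{-3}\kappa(Ry,Ry')$ equals
\[
\frac6\pi\int_{\R^n}e^{i\zeta\cdot(y-y')}\,\frac{1-\chi(\zeta)}{|\zeta|^{2s}}\,\Big[\beta\Big(Ry,Ry',\frac\zeta{|\zeta|}\Big)+\beta\Big(Ry,Ry',-\frac\zeta{|\zeta|}\Big)\Big]\dd\zeta.
\]
The amplitude is real and of order $-2s$, with symbol bounds uniform in $R\leq1$ for bounded $y,y'$.

The operator $Z$ commutes with dilations. So $R^{-3}\psi_1(y)\psi_0(y')(Z_y\kappa)(Ry,Ry')$ is the compactly supported kernel of a pseudodifferential operator $Q$ of order $1-2s$. Its principal symbol is $i\,y\cdot\zeta$ times a real function. We use two standard facts \citep[Section~18.1]{hormander}: the principal symbol of the adjoint is the complex conjugate, and an operator of order $-2s$ maps $H^{-s}$ to $H^s$. In both, the bounds depend on finitely many symbol seminorms. It follows that $Q+Q^*$ has order $-2s$, and maps $H^{-s}$ to $H^s$ with norm $O(1)$.

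For a real test function $f$ we thus have $|\langle f,Qf\rangle|=\frac12|\langle f,(Q+Q^*)f\rangle|\lesssim\lVert f\rVert_{H^{-s}}^2$. Apply this to mollifications of $\varrho$, and pass to the limit using the continuity of the kernel.
\end{proof}

\subsubsection{Dilation around one direction}

Let $g_u(y)=g(u+y)$ for $y\in u^\perp$, and define
\[
\mathcal E_l(u)=\int\chi_l\;Z\Pi g_u\dd\rho_u,
\qquad
\bar e_l(u)=\sum_{i\geq0}2^{-|i-l|/2}\,e_i(u).
\]

\begin{lemma}\label{lem:local}
There are $l_0\geq2$ and $C>0$, depending only on $\D$, such that $\mathcal E_l(u)\geq-C\big(\bar e_l(u)^2+R_lL\big)$ for all $u\in\Sp$ and $l\geq l_0$.
\end{lemma}

\begin{proof}
We drop $u$ from $\rho_u$, $e_i(u)$ and $\bar e_l(u)$. Let $\kappa_0=\Pi_y\Pi_{y'}\kappa$. Since $\Pi$ annihilates affine functions, $\kappa_0$ is also obtained by applying $\Pi_y\Pi_{y'}$ to \eqref{eq:chart}. For two cutoffs $h,h'$, write
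\[
\mathcal B(h,h')=\iint h(y)\,h'(y')\,Z_y\kappa_0(y,y')\dd\rho(y)\dd\rho(y').
\]

\emph{Step 1: reduction to $\kappa_0$.} We have $g_u(y)=\int K(u+y,u+y')\,\chi(y')\dd\rho(y')+g_1(y)$, where
\[
g_1(y)=\sum_j\gamma_j\big(1-\chi_{u,1}(w_j)\big)K(u+y,w_j)+\E\big[(b\cdot x)\,|(u+y)\cdot x|\big].
\]
By Lemmas~\ref{lem:sobolev} and~\ref{lem:kernel}(a), all derivatives of $g_1$ are $O(\sqrt L)$ on $|y|\leq1/2$. By \eqref{eq:scaling}, the moments $M=\int\chi\dd\rho$ and $P=\int y\,\chi\dd\rho$ are $O(\sqrt L)$ as well. Now
\[
\Pi g_u=\int\kappa_0(\cdot,y')\,\chi(y')\dd\rho(y')+\Pi g_2,
\qquad
g_2=g_1+M\,\kappa(\cdot,0)+P\cdot\nabla_{y'}\kappa(\cdot,0).
\]
By Lemma~\ref{lem:kernel}(b), $g_2$ is $C^1$, and $|\partial^\alpha g_2|\lesssim\sqrt L\,|y|^{2-|\alpha|}$ for $|\alpha|\geq2$ and $0<|y|\leq1/2$. Integrating from the origin shows that $\Pi g_2$, and hence $Z\Pi g_2$, obeys this bound for every $\alpha$. The definition of $e_i$ then gives, for $i\geq2$,
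\[
\Big|\int\psi_i\,Z\Pi g_2\dd\rho\Big|\lesssim\sqrt L\,R_i^2\,R_i^{-3/2}e_i.
\]
We have $\chi_l=\sum_{i\geq l}\psi_i$ except at $y=0$, where $Z\Pi g_2$ and $Z_y\kappa_0$ both vanish. Summing over $i\geq l$, the contribution of $g_2$ to $\mathcal E_l(u)$ is $O(\sqrt{R_lL}\,\bar e_l)$. Therefore
\begin{equation}\label{eq:split}
\mathcal E_l(u)=\mathcal B(\chi_l,\chi_l)+\sum_{i\geq l}\ \sum_{0\leq i'<l}\mathcal B(\psi_i,\psi_{i'})+O(\bar e_l^{\,2}+R_lL).
\end{equation}

\emph{Step 2: the first term is non-negative.} Let $E(\tau,t)=|\tau-t|-|t|+\tau\sgn t$. This function is positively $1$-homogeneous in $(\tau,t)$ and vanishes for $|t|>|\tau|$. By \eqref{eq:chart},
\[
\kappa_0(y,y')=\iint E(\omega\cdot y,t)\,E(\omega\cdot y',t)\,q(t,\omega)\dd t\dd\omega.
\]
Set $W(t,\omega)=\int E(\omega\cdot y,t)\,\chi_l(y)\dd\rho(y)$, which vanishes for $|t|>3R_l/2$. For $\lambda>0$, rescaling $t$ gives
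\[
I(\lambda):=\iint\chi_l(y)\chi_l(y')\,\kappa_0(\lambda y,\lambda y')\dd\rho(y)\dd\rho(y')=\lambda^3\iint W(t,\omega)^2\,q(\lambda t,\omega)\dd t\dd\omega.
\]
The kernel $\kappa_0$ is symmetric and $C^1$, so
\[
\mathcal B(\chi_l,\chi_l)=\tfrac12I'(1)-I(1)=\tfrac12\iint W^2\,(q+t\,\partial_tq)\dd t\dd\omega.
\]
Since $q(0,\omega)\geq\min p>0$, we can choose $l_0$ such that $q+t\,\partial_tq\geq0$ for $|t|\leq3R_{l_0}/2$. Then $\mathcal B(\chi_l,\chi_l)\geq0$ for all $l\geq l_0$.

\emph{Step 3: separated annuli, $i\geq i'+2$.} On the supports of $\psi_i(y)$ and $\psi_{i'}(y')$ we have $|y|\leq\frac34|y'|$. We claim that for $0<|y|\leq\frac34|y'|$ and $|y'|\leq2$,
\begin{equation}\label{eq:offdiag}
\big|\partial_y^\alpha\partial_{y'}^{\alpha'}\kappa_0(y,y')\big|\lesssim|y|^{2-|\alpha|}\,|y'|^{1-|\alpha'|}.
\end{equation}
For $|\alpha|\geq2$ the operator $\Pi_y$ has no effect. Each of the three terms of $\Pi_{y'}\kappa=\kappa(y,y')-\kappa(y,0)-y'\cdot\nabla_{y'}\kappa(y,0)$ then satisfies \eqref{eq:offdiag}, by Lemma~\ref{lem:kernel}(b) and $|y-y'|\geq|y'|/4$. The case $|\alpha|\leq1$ follows by integrating in $y$ from the origin.

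By \eqref{eq:offdiag}, all derivatives of $\psi_0(y)\psi_0(y')(Z_y\kappa_0)(R_iy,R_{i'}y')$ are $O(R_i^2R_{i'})$. Then \eqref{eq:bilinear} gives $|\mathcal B(\psi_i,\psi_{i'})|\lesssim2^{-(i-i')/2}e_ie_{i'}$. Since $i-i'=|i-l|+|i'-l|$ in \eqref{eq:split}, these terms sum to $O(\bar e_l^{\,2})$.

\emph{Step 4: adjacent annuli, $(i,i')=(l,l-1)$.} The derivatives of $\kappa$ of order at most two vanish at $(0,0)$, so
\[
\kappa-\kappa_0=\kappa(0,y')+y\cdot\nabla_y\kappa(0,y')+\kappa(y,0)+y'\cdot\nabla_{y'}\kappa(y,0).
\]
On the two annuli, the derivatives of order $N$ of this function are $O(R_l^{3-N})$. By \eqref{eq:bilinear}, it contributes $O(e_le_{l-1})$.

For $\kappa$ itself, fix $\tilde\psi\in C_c^\infty(\mathcal A)$ equal to $1$ on $1/4\leq|y|\leq3/2$. Let $\varrho$ be $\tilde\psi$ times the image of $\rho$ under $y\mapsto y/R_{l-1}$. By duality, $\lVert\varrho\rVert_{H^{-s}}\lesssim R_{l-1}^{-3/2}e_{l-1}$. Lemma~\ref{lem:kernel}(c) with $R=R_{l-1}$ bounds the contribution of $\kappa$ by $O(e_{l-1}^2)$. Both contributions are $O(\bar e_l^{\,2})$, and the lemma follows from \eqref{eq:split}.
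\end{proof}

\subsubsection{Choice of the radius (Proposition~\ref{prop:dilation})}

\begin{proof}[Proof of Proposition~\ref{prop:dilation}]
We first express the left-hand side through the $\mathcal E_l(u)$. Euler's identity $w\cdot\nabla g(w)=g(w)$ gives
\begin{equation}\label{eq:euler}
g_u(y)-y\cdot\nabla g_u(y)=u\cdot\nabla g(u+y).
\end{equation}
Hence $Z\Pi g_u(y)=g(u)-u\cdot\nabla g(u+y)$. As $\nabla g$ is odd and $0$-homogeneous, for $R=R_l$ we get
\[
\mathcal E_l(u)=M_u\,g(u)-\sum_j\gamma_j\,\chi_{u,R}(w_j)\,(w_j\cdot u)\;u\cdot\nabla g(w_j).
\]
Moreover $L=\sum_j\gamma_j\,g(w_j)+b\cdot z=\sum_j\gamma_j\,w_j\cdot\nabla g(w_j)+b\cdot z$. The left-hand side in Proposition~\ref{prop:dilation} is therefore $L+\sum_{u\in U}\mathcal E_l(u)$.

Let $i_0$ be the least integer with $6R_{i_0}\leq\Delta_U$, so that $R_{i_0}>\Delta_U/12$. Let $l_1=i_0+l_0+\lceil\log_2|U|\rceil$. For $l\geq l_1$, using $e_i(u)\lesssim\sqrt L$ for the indices $i<i_0$,
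\[
\bar e_l(u)\lesssim2^{-(l-i_0)/2}\sqrt L+\sum_{i\geq i_0}2^{-|i-l|/2}e_i(u).
\]
Young's convolution inequality and Lemma~\ref{lem:annuli} then give
\[
\sum_{l\geq l_1}\sum_{u\in U}\big(\bar e_l(u)^2+R_lL\big)\lesssim L+|U|\,2^{-(l_1-i_0)}L\lesssim L.
\]
By Lemma~\ref{lem:local} and the pigeonhole principle, there is an integer $N_0$ depending only on $\D$ such that some $l\in[l_1,l_1+N_0]$ has $\sum_u\mathcal E_l(u)\geq-L/8$. The radius $R=R_l$ lies in the stated interval, with $c_1=2^{-N_0-l_0-1}/12$.
\end{proof}

Since $R\leq\Delta_U/6$, the cutoffs $\chi_{u,R}$ have disjoint supports. Consequently $|\nu_j|\leq|w_j|$, and $\nu_j=0$ when $w_j\in U$. By \eqref{eq:scaling}, we also have
\begin{equation}\label{eq:mass}
|M_u|\lesssim\sqrt L\,\big(|U|/\Delta_U\big)^{3/2}.
\end{equation}

\subsection{Proofs of the Kurdyka-\Loja{} inequalities}

We now take $r=F(\theta)-f^*$, so that $L=\Lo(\theta)$, and we may assume $L>0$. The terms of this residual are the teachers $u_i$, with weights $-a_i^*$, and the students with $w_j\neq0$, with weights $\gamma_j=a_j$ for $F_A$ and $\gamma_j=a_j/2$ for $F_R$. From here on, the index $j$ refers to these students only. For $F_A$ we have $b=0$. Differentiating the loss gives
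\begin{equation}\label{eq:gradients}
\begin{aligned}
F_A:\quad&2\gamma_j\nabla g(w_j)=\nabla_{w_j}\Lo,&&\partial_{a_j}\Lo=2g(w_j),\\
F_R:\quad&2\gamma_j\nabla g(w_j)=\nabla_{w_j}\Lo-\tfrac12\nabla_{v_j}\Lo,&&\partial_{a_j}\Lo=g(w_j)+(w_j+2v_j)\cdot z,
\end{aligned}
\end{equation}
together with $\lVert\nabla_v\Lo\rVert=2\lVert a\rVert\,|z|$ for $F_R$. In both cases, by Cauchy-Schwarz and $\sqrt5/4\leq5/8$,
\begin{equation}\label{eq:Gamma}
\Gamma:=\sum_j|\gamma_j|\,|w_j|\,|\nabla g(w_j)|\leq\tfrac58\lVert\theta\rVert\,G.
\end{equation}

\subsubsection{Inequality uniform in the width (Proposition~\ref{prop:uniform})}\label{app:uniform}

As in \citet{zgj}, a test function shows that each teacher has students nearby. We use those students to bound the potential at the teacher.

\begin{lemma}\label{lem:teacher}
If $c_0$ is small enough and $L\leq L_*$, then
\[
\max_{i\in[k]}|g(u_i)|\lesssim\frac{\lVert\theta\rVert G+L}{a_{\min}},
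\qquad
|b\cdot z|\lesssim\frac{\sqrt L\,\lVert\theta\rVert G}{a_{\min}}.
\]
For $F_R$, we also have $|z|\leq\lVert\theta\rVert G/a_{\min}$.
\end{lemma}

\begin{proof}
Fix $u=u_i$. By \eqref{eq:scaling}, there is $C_1$ such that $|\int\chi(y/\tau)\dd\rho_u|\leq C_1\sqrt L\,\tau^{-3/2}$ for $0<\tau\leq1$. Define $\tau$ by $C_1\sqrt L\,\tau^{-3/2}=a_{\min}/2$. If $c_0$ is small, then $\tau\leq\Delta/6$, so the only teacher contributing to this integral is $u_i$, and it contributes $-a_i^*$. The set $J$ of students with $\chi_{u,\tau}(w_j)\neq0$ therefore satisfies
\begin{equation}\label{eq:near}
\sum_{j\in J}|\gamma_j|\,|w_j|\geq a_{\min}/2.
\end{equation}
Let $j\in J$ and $y=y_u(w_j)$. Expand $g_u$ to first order at $y$, using the H\"older bound of Lemma~\ref{lem:sobolev}, and apply \eqref{eq:euler}. This gives $g(u)=u\cdot\nabla g(u+y)+O(\sqrt L\,\tau^{3/2})$, hence
\[
|g(u)|\leq|\nabla g(w_j)|+O(L/a_{\min}).
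\]
Averaging over $J$ with weights $|\gamma_j||w_j|$ yields $|g(u)|\leq2\Gamma/a_{\min}+O(L/a_{\min})$. The first claim follows from \eqref{eq:Gamma}.

For $F_R$, \eqref{eq:near} implies $\lVert a\rVert\,\lVert\theta\rVert\geq a_{\min}/2$, so $|z|\leq G/(2\lVert a\rVert)\leq\lVert\theta\rVert G/a_{\min}$. The bound on $b\cdot z$ follows from $|b|\lesssim\sqrt L$. For $F_A$ that bound is trivial.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:uniform}]
Apply Proposition~\ref{prop:dilation} with $U=\{u_1,\dots,u_k\}$ and $\Delta_U=\Delta$. Teachers have $\nu=0$ and students have $|\nu_j|\leq|w_j|$, so the first sum is at most $\Gamma$. By \eqref{eq:mass}, \eqref{eq:Gamma} and Lemma~\ref{lem:teacher},
\[
\tfrac78L\leq\tfrac58\lVert\theta\rVert G+C\,\frac{k^{5/2}\sqrt L}{\Delta^{3/2}\,a_{\min}}\,\big(\lVert\theta\rVert G+L\big),
\]
with $C$ depending only on $\D$. The factor in front of the last parenthesis is at most $C\sqrt{c_0}$. Choosing $c_0$ such that $C\sqrt{c_0}\leq1/8$ gives $L\leq\lVert\theta\rVert G$.
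\end{proof}

\subsubsection{Exponents at fixed width (Proposition~\ref{prop:fixed})}\label{app:fixed}

\begin{proof}[Proof of Proposition~\ref{prop:fixed}]
In this proof, constants may also depend on $m$ and $f^*$. It suffices to treat losses below some constant $L_m>0$. Indeed, for $L_m\leq L\leq L_*$ both claims follow from Proposition~\ref{prop:uniform}.

\emph{Step 1: clusters.} Let $\Lambda=8(m+k)/c_1$, let $0<\ell\leq\Delta\Lambda^{-m}$, and set $\Delta_i=\ell\Lambda^{m-i}$. Start from $U=\{u_1,\dots,u_k\}$ and $i=0$. As long as some student is at angle more than $\Delta_{i+1}$ from $U$, add its direction to $U$ and increase $i$ by one. This stops with $i\leq m$. The points of $U$ are then at mutual angles at least $\Delta_i$, and each student is within $\Delta_i/\Lambda$ of exactly one of them, which we call its center.

Next, replace each center that is not a teacher by the direction $w_j/|w_j|$ of the student in its cluster with the largest $|a_j||w_j|$. The new centers are at mutual angles at least $\Delta_U:=\Delta_i/2$, and $\ell/2\leq\Delta_U\lesssim\ell$. Each student is within $4\Delta_U/\Lambda$ of its center $u$, so
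\[
|y_u(w_j)|\leq8\Delta_U/\Lambda\leq c_1\Delta_U/|U|.
\]

\emph{Step 2: dilation.} Apply Proposition~\ref{prop:dilation} to this set $U$. By the last display, each student has cutoff $1$ at its own center, and thus cutoff $0$ at the others. Hence $\nu_j=w_j-(w_j\cdot u)u$ and $|\nu_j|\lesssim\ell\,|w_j|$. Set $\mu=\sqrt L\,\ell^{-3/2}\geq\sqrt L$, so that $|M_u|\lesssim\mu$ by \eqref{eq:mass}. Let $U'$ be the set of centers that are not teachers. By \eqref{eq:Gamma} and Lemma~\ref{lem:teacher},
\begin{equation}\label{eq:master}
L\lesssim(\ell+\mu)\,\lVert\theta\rVert G+\mu L+\sum_{u\in U'}|M_u\,g(u)|.
\end{equation}
Let $u=w_j/|w_j|\in U'$. The choice of centers gives $|M_u|\leq m\,|a_j||w_j|$. Since $g(u)=u\cdot\nabla g(w_j)=g(w_j)/|w_j|$, the formulas \eqref{eq:gradients} and the bound on $z$ give
\begin{equation}\label{eq:two}
|a_j|\,|g(u)|\lesssim G,\qquad|w_j|\,|g(u)|\lesssim(1+\lVert\theta\rVert^2)\,G.
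\end{equation}

\emph{Step 3: choice of $\ell$.} Multiplying the two bounds in \eqref{eq:two} gives $|M_u|\,g(u)^2\lesssim(1+\lVert\theta\rVert)^2G^2$. Hence $|M_u\,g(u)|\lesssim\sqrt\mu\,(1+\lVert\theta\rVert)\,G$. Take $\ell=L^{1/7}$, so that $\mu=L^{2/7}$. For small $L$ this choice is admissible, and the term $\mu L$ in \eqref{eq:master} can be absorbed in the left-hand side. We obtain $L\lesssim L^{1/7}(1+\lVert\theta\rVert)\,G$, which is the first claim.

Under the additional hypotheses, \eqref{eq:two} gives $|g(u)|\lesssim G$, with a constant depending on $B$. Hence $|M_u\,g(u)|\lesssim\mu G$. Take $\ell=L^{1/5}$, so that $\mu=L^{1/5}$. For small $L$, \eqref{eq:master} becomes $L\lesssim L^{1/5}G$.
\end{proof}

\subsection{Computations for the case studies}

\subsubsection{Reaching a prescribed loss (Proposition~\ref{prop:first})}\label{app:first}

\begin{proof}[Proof of Proposition~\ref{prop:first}]
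Let $J_i=\{j\in[m]:|\xi_j(0)-\hat\xi_i|\leq\eta\}$. Consider the three events
\[
\Lo(\theta_0)\leq L_0,\qquad\lVert a(0)\rVert^2\leq2,\qquad\min_i|J_i|\geq P_\eta m/2.
\]
The $a_j(0)$ are independent and centered, so $\E\,\Lo(\theta_0)=\lVert f^*\rVert_\D^2+\E\lVert\phi(\xi)\rVert_\D^2$. By Markov's inequality, the first event fails with probability at most $\delta/3$. By Chebyshev's inequality, the other two fail with probability at most $2/m$ and $4N/(P_\eta m)$, whose sum is at most $2\delta/3$. Assume that all three hold.

Define $\bar a=\sum_i\hat a_i\mathbf 1_{J_i}/|J_i|\in\R^m$. By the triangle inequality, $\lVert\bar a\rVert^2\leq2A^2/(P_\eta m)\leq1/4$. For $t\leq T=4/\varepsilon$, the Lipschitz property and \eqref{eq:energy} give
\[
\lVert F(\bar a,\xi(t))-f^*\rVert_\D\leq\frac{\sqrt\varepsilon}4+AB\eta+B\lVert\bar a\rVert\sqrt{TL_0}\leq\frac{\sqrt\varepsilon}4+\frac{\sqrt\varepsilon}8+\frac{\sqrt\varepsilon}8=\frac{\sqrt\varepsilon}2.
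\]
The loss is convex in $a$, so for almost every $t\leq T$,
\[
\partial_t\,\tfrac12\lVert a-\bar a\rVert^2=\nabla_a\Lo(\theta_t)\cdot(\bar a-a)\leq\Lo(\bar a,\xi(t))-\Lo(\theta_t)\leq\frac\varepsilon4-\Lo(\theta_t).
\]
Integrate, using $\lVert a(0)-\bar a\rVert\leq2$ and the monotonicity of the loss. This gives $\Lo(\theta_t)\leq\varepsilon/4+2/t$ for $0<t\leq T$. In particular $\Lo(\theta_T)\leq\varepsilon$, and the same bound holds at all later times.
\end{proof}

\subsubsection{Optimality (Proposition~\ref{prop:sharp})}\label{app:sharp}

For orthonormal vectors $u,e$ and $0<\tau\leq1$, let
\[
S_\tau(x)=|(u+\tau e)\cdot x|-2\,|u\cdot x|+|(u-\tau e)\cdot x|.
\]
On $\Sp$, this function is bounded by $2\tau$ and vanishes unless $|u\cdot x|\leq\tau$. Hence $\lVert S_\tau\rVert_\D^2\lesssim\tau^3$, a scaling already observed by \citet{zgj}.

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
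(a) Up to sign, the teacher directions are $(u\pm\tau e)/\sqrt{1+\tau^2}$ with $\tau=\tan(\Delta/2)$. A single neuron along $u$ can thus achieve the residual $-a_1^*S_\tau/\sqrt{1+\tau^2}$, whose loss is $O(a_{\min}^2\Delta^3)$. The minimum of the loss at width one is attained at some $(a,w)$ with $w\in\Sp$, as one sees by optimizing $a$ first and using the compactness of $\Sp$. This minimum is positive by the remark after Lemma~\ref{lem:sobolev}. Taking $m$ copies of $(a/m,w)$ preserves the function and the vanishing of the gradient, as in \citet{fukumizu}.

(b) Choose $u\in\Sp$ parallel to no teacher, and a unit vector $e\perp u$. Let $\theta^*$ consist of the $k$ neurons $(a_i^*,u_i)$ and of $m-k$ copies of $(0,u)$. Obtain $\theta^\tau$ by replacing three of these copies with $(\tau,u+\tau e)$, $(-2\tau,u)$ and $(\tau,u-\tau e)$. The residual is $\tau S_\tau$, so $\Lo(\theta^\tau)\lesssim\tau^5$.

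Let $\tau$ be small. At any parameter within distance $\tau/10$ of $\theta^\tau$, the first of these three neurons has a non-zero weight, and is parallel to no teacher and to no other student. The loss at such a parameter is positive, again by the remark after Lemma~\ref{lem:sobolev}.

Suppose that $G\geq c\,L^\vartheta$ near $\theta^*$, with $\vartheta<4/5$. Along a flow started at $\theta^\tau$, we have $G\leq-c^{-1}L^{-\vartheta}L'$ as long as the flow stays in that neighborhood and $L>0$. The length traveled is therefore at most
\[
\frac{\Lo(\theta^\tau)^{1-\vartheta}}{c\,(1-\vartheta)}=o(\tau)\qquad\text{as }\tau\to0,
\]
since $5(1-\vartheta)>1$. For small $\tau$, the flow thus never leaves the neighborhood, and $L'\leq-c^2L^{2\vartheta}$ forces its loss to zero. It converges to a point of zero loss within distance $\tau/10$ of $\theta^\tau$, which is a contradiction.
\end{proof}

\end{document}
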